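\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CS}{\mathcal{CS}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psd}{\operatorname{psd}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{The Price of Implicit Communication with Many Leaders: An Exact Formula under Symmetry and Uncomputability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a decentralized linear quadratic Gaussian problem in which each of $N$ leaders knows one coordinate of a follower's target. All agents observe the state without noise, and the plant is their only means of communication. Each leader has one scalar input to a shared subsystem, and the follower drives a separate memoryless subsystem. We show that over a horizon $n$ the optimal cost, taken over all measurable policies, exceeds the cost with explicit communication by $\kappa\log n+o(\log n)$. When the leaders' effective cost matrix and noise covariance are invariant under permutations, we find the price $\kappa$ in closed form. It is then optimal to signal either in turn or all at once, and the second option can be cheaper by a factor approaching $N$. Our main result is that without symmetry, and with $N$ part of the input, no algorithm computes $\kappa$ to a prescribed accuracy. This holds even for memoryless plants whose noises are independent apart from a weak common disturbance. The proof shows that the cost can force the correlations between the leaders' signals, under any nonlinear policy, to approximate the correlations of entangled quantum measurements. It follows that the feedback capacity of a Gaussian vector multiple-access channel under one joint quadratic cost constraint is also uncomputable.
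\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns a linear quadratic Gaussian (LQG) team whose knowledge of its task is spread over many agents. A follower must reach a target, and each of several leaders knows one coordinate of that target. Everyone sees the state, but nobody has a communication link. The leaders can inform the follower only by disturbing the plant that they share. \textit{What is the least cost at which they can do so?}

Chen and G\"und\"uz \cite{source} introduced this problem with one leader. Their leader adds a scaled copy of the follower's estimation error to its input, and the power of this signal is optimized. They remark that their treatment extends easily beyond two agents, and they ask whether a simple explicit design remains effective under other information patterns.

We study the pattern in which the informed agent is replaced by several. The leaders can always run the single-leader scheme one after another. However, when two leaders signal at the same time, a disturbance that affects both makes their estimation errors, and hence their later signals, correlated. A quadratic state cost has cross terms, so it rewards some of these correlations and penalizes others. The team must therefore decide who overlaps with whom.

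This decision is richer than a schedule. Each leader may signal in an arbitrary $r$-dimensional subspace of a frame of time steps. If $P_i$ projects onto the subspace of leader $i$ and the common disturbance is weak, the correlation between leaders $i$ and $j$ is proportional to $\tr(P_iP_j)/r$ to first order. Such traces also describe measurements on a maximally entangled state, and optimizing over them is undecidable \cite{mip}. This suggests that the best linear design is hard to find. It does not determine the optimal cost, because nonlinear policies might achieve a larger and simpler set of correlations. The main work of this paper is a converse that limits what they can achieve.

For the model of Section~\ref{sec:problem}, in which the leaders have scalar inputs and the follower has its own memoryless subsystem, our contributions are the following.
\begin{itemize}
\item[1.] The optimal excess cost is $\kappa\log n+o(\log n)$, where $\kappa$ is a minimum cost per unit of information (Theorem~\ref{thm:log}). For permutation-invariant leaders we determine $\kappa$ exactly (Theorem~\ref{thm:sym}).
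\item[2.] We prove a rigidity theorem for a weak common disturbance. If the leaders are paired, and the signals within the pairs are almost as correlated as possible, then the rescaled correlation matrix of all signals is close to a Gram matrix of positive semidefinite (PSD) matrices. The bound holds for all bounded policies and is uniform in the horizon (Theorem~\ref{thm:rigid}).
\item[3.] We reduce the halting problem to approximating $\kappa$, with the number of leaders and the accuracy as part of the input (Theorem~\ref{thm:main}). The same holds for the implicit channel capacity of several leaders (Corollary~\ref{cor:cap}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} gives the model and the logarithmic law. Sections~\ref{sec:sym} and~\ref{sec:gen} treat symmetric and general leaders. Section~\ref{sec:conc} concludes. Lemmas are proved in the Appendix.

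\section{Related Work}\label{sec:related}

Signaling through a plant goes back to Witsenhausen \cite{wits}, and a discrete version of his problem is NP-hard \cite{pt}. The capacity of an LQG system with one transmitting controller has a closed form under state feedback \cite{cg}. Under output feedback it has a convex upper bound that is tight for scalar systems \cite{rs}. The paper \cite{source} uses this channel to convey a target, and compares its scheme with the cost under explicit communication.

With several leaders, the plant is a Gaussian multiple-access channel with perfect feedback. Ozarow \cite{oz} found the capacity region of the scalar two-user channel by letting feedback correlate the users' errors. Kramer \cite{kr} extended the code to more users, and general linear codes for vector channels are studied in \cite{bsw}. Our subspace scheme belongs to this family. The symmetric sum capacity was found for linear codes in \cite{awkj} and for all codes in \cite{sgk}, using the dependence balance of Hekstra and Willems \cite{hw}. Our proof of Theorem~\ref{thm:sym} adapts that approach to a joint cost per unit of information, in the sense of \cite{verdu}. Dependence balance with an auxiliary output, which we also use, appears in \cite{gk}.

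Recent preprints give undecidability results for the feedback capacity of finite-state channels \cite{maj} and for the capacity of Gaussian networks \cite{gnet}. The latter also draws on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mip}. Our channel is memoryless, has no relays, and has one output that every terminal sees. We know of no earlier uncomputability result for such a Gaussian channel. Gram matrices of PSD matrices were studied in \cite{lp}, and their conversion into quantum strategies is given in \cite{sv}. Our use of It\^o's formula for a posterior covariance is in the spirit of stochastic localization \cite{eldan}. The new step is to extract PSD operators from an arbitrary feedback code.

\section{Problem Statement}\label{sec:problem}

\subsection{System Model}

Let $N\ge2$. The state consists of two vectors $x_t,\xi_t\in\mathbb R^N$, with
\begin{align}\label{eq:plant}
x_{t+1}=Ax_t+v_t+w_t,\qquad \xi_{t+1}=q_t+w'_t .
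\end{align}
Leader $i$ chooses the $i$-th coordinate of $v_t$, and the follower chooses $q_t$. The noise $w_t$ is $\mathcal N(0,W)$ with $W\succ0$. The vectors $w'_t$, $x_0$, $\xi_0$ and the target $\theta$ are $\mathcal N(0,I)$. All of these are independent.

Every agent observes and remembers both states. Leader $i$ also knows $\theta_i$. Policies are arbitrary measurable functions of this information and of a shared independent random seed. The cost is
\begin{align*}
J_n=\E\left[\sum_{t=0}^{n-1}\Big(x_t^\top Fx_t+v_t^\top Gv_t+2|\xi_{t+1}-\theta|^2+2|q_t|^2\Big)+x_n^\top\Phi x_n\right].
\end{align*}
Here $F\succ0$, the matrix $G\succ0$ is diagonal, and $\Phi\succ0$ solves the Riccati equation $\Phi=F+A^\top\Phi A-A^\top\Phi(G+\Phi)^{-1}\Phi A$. This is a problem of the type in \cite{source} with target state $(0,\theta)$, except that knowledge of the target is divided. Let $J_n^*$ be the infimum of $J_n$, and let $J_n^{\rm ex}$ be the optimal cost when everyone knows $\theta$. Logarithms are natural, and $\one$ is the all-ones vector.

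\subsection{Coordination via Implicit Communication}

Put $R=G+\Phi$, $L=R^{-1}\Phi A$, $H=W^{-1}$ and $s_t=v_t+Lx_t$. Completing squares gives, for every policy of finite cost,
\begin{align}\label{eq:excess}
J_n-J_n^{\rm ex}=\sum_{t=0}^{n-1}\E\left[s_t^\top Rs_t+|2q_t-\theta|^2\right].
\end{align}
Leader $i$ controls the coordinate $s_{t,i}$, and all agents can compute
\begin{align}\label{eq:channel}
y_t\triangleq x_{t+1}-(A-L)x_t=s_t+w_t .
\end{align}

\begin{definition}
A \textit{scheme} of length $\ell$ consists of independent standard Borel random variables $\omega_0,\dots,\omega_N$, independent of the noise, and square-integrable inputs
\begin{align*}
s_{k,i}=\phi_{k,i}(\omega_0,\omega_i,y_0,\dots,y_{k-1}),\qquad 0\le k<\ell,
\end{align*}
to the channel \eqref{eq:channel}. Its \textit{cost} and \textit{information} are
\begin{align*}
c=\sum_{k<\ell}\E[s_k^\top Rs_k],\qquad \iota=\min_{1\le i\le N}2I(\omega_i;y_0,\dots,y_{\ell-1}\mid\omega_0).
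\end{align*}
The \textit{price} $\kappa$ is the infimum of $c/\iota$ over all schemes with $\iota>0$.
\end{definition}

The Gaussian entropy bound gives $\iota\le\sum_k\E[s_k^\top Hs_k]$, so $\iota$ is finite and $\kappa>0$. The infimum may be restricted to schemes with bounded inputs. Indeed, clip every $\phi_{k,i}$ at $\pm b$. The trajectory changes only on an event of probability $o(b^{-2})$, so the cost increases by at most $o(1)$ as $b\to\infty$. The joint laws converge in total variation, under which mutual information is lower semicontinuous.

\begin{theorem}\label{thm:log}
For the system \eqref{eq:plant}, $J_n^*-J_n^{\rm ex}=\kappa\log n+o(\log n)$.
\end{theorem}
\begin{IEEEproof}
Fix a scheme with $\iota>0$ and a number $\epsilon>0$, and write $\lambda=\log n$. We construct a policy in three phases.

First, the leaders take turns running Elias' scheme \cite{elias}. Leader $i$ sends the normalized error of the common estimate $\hat\theta_i$, and each step divides its variance by $1+H_{ii}$. After $O(\log\lambda)$ steps, at cost $O(\log\lambda)$, the errors $\theta_i-\hat\theta_i$ are centered Gaussian with variance at most $1/\lambda$. The next two phases last $O(\lambda)$ steps. During them the follower uses $2q_t=\hat\theta$, which costs $O(1)$. Leader $i$ rounds its error to the nearest point of $n^{-1/2}\mathbb Z\cap[-3,3]$. This gives one of at most $7\sqrt n$ messages, with mean-square rounding error $O(1/n)$.

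Second, the leaders run the fixed scheme $m=\lceil(1+\epsilon)\lambda/\iota\rceil$ times, with a fresh $\omega_0$ in each run. The seed assigns to each message of leader $i$ an independent codeword consisting of $m$ independent copies of $\omega_i$. Averaged over the codebooks, the runs are independent and identically distributed. The rate $\log(7\sqrt n)/m$ tends to a limit below $\iota/2$. By the random coding theorem, all messages are decoded correctly except with probability $p_n\to0$. This phase costs $mc$.

Third, the errors are corrected in the manner of \cite{yi}. Each leader knows the decoder's output. In its turn it sends the zero word if its message was decoded correctly, and a codeword for the message otherwise. A scaled binary Gilbert--Varshamov code provides words of length and energy $O(\lambda)$ whose squared distances from each other and from zero are at least $40\lambda/H_{ii}$. Each pairwise error probability is then at most $n^{-5}$. This phase costs $O(p_n\lambda)$.

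Afterwards $s_t=0$, and the follower's mean-square error is $O(1/n)$. By \eqref{eq:excess}, the excess cost is at most $(1+\epsilon)(c/\iota)\lambda+o(\lambda)$. This proves the upper bound.

For the lower bound, take a policy with excess cost $D_n=O(\log n)$. It defines a scheme with $\omega_i=\theta_i$, where $\omega_0$ comprises the seed, the initial states and all $w'_t$. The follower's inputs are functions of $\omega_0$ and the channel outputs. At some time $t$ we have $\E|2q_t-\theta|^2\le D_n/n$. The Gaussian rate-distortion bound gives $\iota\ge\log(n/D_n)$. Hence $D_n\ge c\ge\kappa\log(n/D_n)=\kappa\log n-O(\log\log n)$.
\end{IEEEproof}

\section{Symmetric Leaders}\label{sec:sym}

The scheme and the information bounds in this section apply to all $R$ and $W$. Symmetry is used only to show that they meet.

\subsection{Implicit Coordination Scheme}

Let $V=(V_1,\dots,V_N)$ be $d\times r$ matrices with orthonormal columns, and let $P_i=V_iV_i^\top$. For a symmetric $N\times N$ matrix $B$, write $B[V]$ for the block matrix with blocks $B_{ij}V_i^\top V_j$. It is a compression of $B\otimes I_d$, so its eigenvalues lie between the extreme eigenvalues of $B$.

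The \textit{subspace scheme} uses $\omega_i\sim\mathcal N(0,I_r)$ and frames of $d$ steps. In frame $k=0,1,\dots$, leader $i$ sends the $d$ coordinates of
\begin{align*}
\sqrt{\alpha(1+\alpha)^k}\;V_i(\omega_i-\hat\omega_{i,k}),
\end{align*}
where $\alpha>0$ and $\hat\omega_{i,k}$ is the conditional mean of $\omega_i$ given the earlier frames.

\begin{lemma}\label{lem:scheme}
Let $\kappa_V=\frac1r\tr\big(R[V]\,H[V]^{-1}\big)$. Over $k$ frames, the subspace scheme has $c=kr\alpha\kappa_V+o(k)$ and $\iota=kr\log(1+\alpha)+O(1)$. In particular, $\kappa\le\kappa_V$.
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

Mutually orthogonal subspaces correspond to taking turns, and give $\kappa_V=\sum_iR_{ii}/H_{ii}$. Identical subspaces correspond to signaling all at once, and give $\kappa_V=\tr(RW)$.

\subsection{The Optimal Price}

To analyze a bounded scheme, we interpolate it in continuous time. Set $s(t)=s_{\lfloor t\rfloor}$ for $0\le t<\ell$. Realize $w_0,w_1,\dots$ as the unit increments of a Brownian motion $B^W$ with covariance $W$, and let $\beta$ be an independent standard scalar Brownian motion. For $a\in\mathbb R^N$ define
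\begin{align*}
Y(t)=\int_0^ts(\tau)\,d\tau+B^W(t),\qquad U^a(t)=\int_0^ta^\top s(\tau)\,d\tau+\beta(t).
\end{align*}
The leaders still use only the outputs $y_k=Y(k+1)-Y(k)$. Let $\cF_t^a$ be generated by $\omega_0$ and by $(Y,U^a)$ up to time $t$. For $a=0$ we omit $U^a$.

For scalar processes write $\langle f,g\rangle=\E\int_0^\ell f(t)g(t)\,dt$ and $\|f\|^2=\langle f,f\rangle$. Let $\omega_{-i}$ denote all the variables $\omega_0,\dots,\omega_N$ except $\omega_i$. Define
\begin{align*}
\tilde s^a(t)=s(t)-\E[s(t)\mid\cF_t^a],\qquad K^a_{ij}=\langle\tilde s_i^a,\tilde s_j^a\rangle,\qquad \rho_i^a(t)=\E[\tilde s_i^a(t)\mid\cF_t^a,\omega_{-i}].
\end{align*}
We abbreviate $K=K^0$. Removing conditional means reduces second moments, so
\begin{align}\label{eq:cK}
c\ge\tr(RK),\qquad K^a\preceq K .
\end{align}

\begin{lemma}\label{lem:db}
Let $H^a=H+aa^\top$. Every bounded scheme satisfies
\begin{align}\label{eq:db}
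N\iota\le\tr(HK)\le\tr(H^aK^a)\le\sum_iH^a_{ii}\big(K^a_{ii}-\|\rho_i^a\|^2\big),
\end{align}
and each term of the last sum is at least $\iota$.
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:sym}
If $R$ and $W$ are invariant under all permutations of the leaders, then
\begin{align*}
\kappa=\min\left\{\frac{N\tr R}{\tr(W^{-1})},\ \tr(RW)\right\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Both values are upper bounds by Lemma~\ref{lem:scheme}. For the converse, take a bounded scheme with $\iota>0$. For $j\ne i$, the variable $\tilde s_j^0(t)$ is determined by $\cF_t^0$ and $\omega_{-i}$. Therefore
\begin{align*}
\sum_i\big(K_{ii}-\|\rho_i^0\|^2\big)\le\psi(K)\triangleq\sum_i\min_{z:\,z_i=1}z^\top Kz .
\end{align*}
The function $\psi$ is concave and permutation invariant. If $\bar K$ is the average of $K$ over permutations, \eqref{eq:db} gives
\begin{align*}
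0<N\iota\le\tr(H\bar K)\le H_{11}\psi(\bar K).
\end{align*}
A singular invariant matrix has $\psi=0$. Thus $\bar K\succ0$ and $\psi(\bar K)=N^2/\tr(\bar K^{-1})$, so $\tr(H\bar K)\tr(\bar K^{-1})\le N\tr H$.

Let $k_1,h_1$ be the eigenvalues of $\bar K,H$ on $\one$, and let $k_2,h_2$ be those on its orthogonal complement. With $u=k_1/k_2$, the last inequality simplifies to $(u-1)(h_1u-h_2)\le0$. So $u$ lies between $1$ and $h_2/h_1$. Finally,
\begin{align*}
\frac c\iota\ge N\,\frac{\tr(R\bar K)}{\tr(H\bar K)} .
\end{align*}
The right side is a monotone function of $u$. The endpoints correspond to $\bar K\propto I$ and $\bar K\propto W$, and they give the two stated values.
\end{IEEEproof}

\begin{remark}
Take $A=0$ and $G=I/2$, so that $R=F+I/2$. Let $R$ and $W$ have eigenvalues $b^2$ and $1/b$ on $\one$, where $b\ge1$, and eigenvalue $1$ on its complement. Signaling all at once has price $b+N-1$, while taking turns has price $N(b^2+N-1)/(b+N-1)$. As $b\to\infty$, taking turns becomes $N$ times as expensive as the optimum.
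\end{remark}

\section{General Leaders}\label{sec:gen}

We now drop the symmetry of $R$. Throughout this section $N$ is even and
\begin{align}\label{eq:weak}
H=I-h\one\one^\top,\qquad h>0,\qquad \zeta\triangleq N^2\sqrt h\le1 .
\end{align}
Thus $W=I+\frac h{1-Nh}\one\one^\top$, which describes independent unit noises plus a weak common disturbance. The leaders are divided into pairs, and $i'$ denotes the partner of $i$. Sums over $i$ run over all $N$ leaders.

Let $\CS$ be the set of matrices $(\tr(S_iS_j))_{i,j}$, where the $S_i$ are real PSD matrices of any common size. This is the convex cone of completely positive semidefinite matrices \cite{lp}. Its closure is written $\overline{\CS}$.

\subsection{Rigidity of Paired Signals}

Fix a bounded scheme with $\cE\triangleq\tr K>0$. Its \textit{pairing defect} is
\begin{align*}
\delta=1-\frac{1}{h\cE}\sum_iK_{ii'} .
\end{align*}
We use a star for the auxiliary observation $a=\sqrt h\,\one$, for which $H^\star=I$. The likelihood of $(\omega_1,\dots,\omega_N)$ given $\cF_t^\star$ is proportional to
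\begin{align}\label{eq:lik}
\exp\left(\int_0^ts^\top\big(H\,dY+\sqrt h\,\one\,dU^\star\big)-\frac12\int_0^t|s|^2d\tau\right).
\end{align}
For a fixed observed path, this is a product of one factor per leader. Hence $\omega_1,\dots,\omega_N$ are \textit{conditionally independent} given $\cF_t^\star$. Define
\begin{align*}
\gamma_t^i(\tau)=\cov\big(s_i(t),s_i(\tau)\mid\cF_t^\star\big)\quad(\tau\le t),\qquad
Z_{ij}=\E\int_0^\ell\!\!\int_0^t\gamma_t^i(\tau)\gamma_t^j(\tau)\,d\tau\,dt .
\end{align*}
The kernel $\gamma^i$ describes how the present signal of leader $i$ is related to its past signals. The first lemma says that partners can have nearly equal kernels only if these kernels, once symmetrized, are nearly PSD.

\begin{lemma}\label{lem:pos}
We have $Z_{ij}\ge0$ and $Z_{ii}\le K_{ii}$. The number $\Delta=\cE-\sum_iZ_{ii'}$ satisfies $K_{ii}-Z_{ii}\le\Delta\le\cE$. Moreover, there is $X\in\overline{\CS}$ with
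\begin{align*}
|X_{ij}-Z_{ij}|\le35\,\cE^{3/4}\Delta^{1/4}\qquad\text{for all }i,j .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The second lemma connects the kernels to the correlations that enter the cost. A Taylor expansion in $h$ would not suffice here, because the scheme may depend on $h$ and may be arbitrarily long.

\begin{lemma}\label{lem:couple}
We have $-\zeta\le\delta\le3$ and $\Delta\le(3\delta+9\zeta)\cE$. For $i\ne j$,
\begin{align*}
|K_{ij}|\le h\cE,\qquad |K_{ij}/h-Z_{ij}|\le(2\delta+9\zeta)\cE .
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:rigid}
Assume \eqref{eq:weak}. Consider a bounded scheme of any length with $\cE>0$, and let $u=\delta+3\zeta$. Then $u\ge2\zeta$, and there is $X\in\overline{\CS}$ such that
\begin{align*}
|X_{ii}-K_{ii}|\le60\,u^{1/4}\cE,\qquad |X_{ij}-K_{ij}/h|\le60\,u^{1/4}\cE\quad(i\ne j).
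\end{align*}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:couple} gives $2\zeta\le u\le6$ and $\Delta\le3u\cE$. By the two lemmas, $|K_{ii}-Z_{ii}|$ and $|K_{ij}/h-Z_{ij}|$ are at most $\frac72u\cE$. Take $X$ from Lemma~\ref{lem:pos}, and note that $35\cdot3^{1/4}+\frac72\cdot6^{3/4}<60$.
\end{IEEEproof}

\subsection{Matrix Optimization as a Control Problem}

For a symmetric $M\times M$ matrix $Q$, define
\begin{align*}
\psd(Q)&=\inf\{\tr(QX):X\in\CS,\ X_{ii}=1\text{ for all }i\},\\
\proj(Q)&=\inf\ \frac1r\sum_{i,j}Q_{ij}\tr(P_iP_j).
\end{align*}
The second infimum is over real orthogonal projections of a common rank $r\ge1$, in any finite dimension. By rewarding correlation within pairs, we can trap the price between these two values.

\begin{theorem}\label{thm:embed}
Given a rational symmetric $M\times M$ matrix $Q$ and a rational $\epsilon>0$, one can compute a system \eqref{eq:plant} and rationals $\kappa_0$ and $g>0$ such that
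\begin{align*}
\psd(Q)-\epsilon\ \le\ \frac{\kappa-\kappa_0}{g}\ \le\ \frac{\inf_V\kappa_V-\kappa_0}{g}\ \le\ \proj(Q)+\epsilon .
\end{align*}
The system has rational data, $N=2M$, $A=0$, $G=I/2$, and noise of the form \eqref{eq:weak}.
\end{theorem}
\begin{IEEEproof}
The diagonal of $Q$ adds $\tr Q$ to both values and can be absorbed into $\kappa_0$, so assume that it is zero. Let $|Q|_1=\sum_{i,j}|Q_{ij}|$, and pad $Q$ with zeros to size $N$. Pair $i$ with $i+M$, and let $\Omega$ be the permutation matrix of the pairing. Set
\begin{align*}
b=360N|Q|_1,\qquad \Lambda=1+\frac{8b^4}{\epsilon^3},\qquad \eta=\frac1{3(|Q|_1+\Lambda)},\qquad R=I+\eta(Q-\Lambda\Omega).
\end{align*}
The operator norm of $R-I$ is at most $1/3$. Thus $F=R-I/2$ is positive definite and realizes this $R$. Choose a rational $h>0$ with
\begin{align*}
\zeta\le1,\qquad 7\Lambda N\zeta\le\epsilon/2,\qquad 2hN^3\le\eta\epsilon .
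\end{align*}
Put $g=h\eta$ and $\kappa_0=N(1+h)-g\Lambda N$.

\textit{Upper bound.} Given projections $P_1,\dots,P_M$ of rank $r$, let leaders $i$ and $i+M$ both use the range of $P_i$. The matrix $B=(\one\one^\top)[V]$ satisfies $0\preceq B\preceq NI$. Hence
\begin{align*}
H[V]^{-1}=(I-hB)^{-1}\preceq I+hB+2h^2N^2I ,
\end{align*}
and
\begin{align*}
\kappa_V\le N+\frac hr\sum_{i,j}R_{ij}\tr(P_iP_j)+2h^2N^3
\le\kappa_0+g\Big(\frac1r\sum_{i,j}Q_{ij}\tr(P_iP_j)+\epsilon\Big).
\end{align*}

\textit{Lower bound.} Taking turns shows that $\kappa\le N/(1-h)<N(1+2h)$. It therefore suffices to consider bounded schemes with $c\le N(1+2h)\iota$. Lemma~\ref{lem:db} gives $K_{ii}\ge\iota/(1-h)\ge(1+h)\iota$. Lemma~\ref{lem:couple} and \eqref{eq:cK} give $c\ge(1-N^2h/3)\cE$, so $\cE\le N(1+2N^2h)\iota$. Since $2N^3h\le\zeta$, we obtain
\begin{align}\label{eq:diag}
1+h\le K_{ii}/\iota\le1+\zeta .
\end{align}

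Let $X$ be the matrix of Theorem~\ref{thm:rigid} divided by $\iota$, and put $\chi=120Nu^{1/4}\ge\zeta$. Then $|X_{ij}-K_{ij}/(h\iota)|\le\chi$ for $i\neq j$, and $|X_{ii}-1|\le2\chi$. Rescale the PSD factors of a matrix in $\CS$ to unit Frobenius norm, replacing a zero factor by any PSD matrix of unit norm. This changes each entry by at most $\max_i|X_{ii}-1|$. Passing to the closure yields
\begin{align*}
\frac{\tr(QK)}{h\iota}\ge\psd(Q)-3\chi|Q|_1=\psd(Q)-bu^{1/4}.
\end{align*}
Also, by \eqref{eq:diag},
\begin{align*}
\frac{\tr(\Omega K)}{h\iota}=(1+3\zeta-u)\frac\cE\iota\le N+7N\zeta-Nu .
\end{align*}
Substituting these bounds into $c\ge\tr(RK)$ gives
\begin{align*}
\frac{c/\iota-\kappa_0}{g}\ge\psd(Q)+\big(\Lambda Nu-bu^{1/4}\big)-7\Lambda N\zeta .
\end{align*}
If $bu^{1/4}>\epsilon/2$, the choice of $\Lambda$ gives $\Lambda u\ge bu^{1/4}$. So the bracket is always at least $-\epsilon/2$, and the right side is at least $\psd(Q)-\epsilon$.
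\end{IEEEproof}

\subsection{Uncomputability of the Price}

In a \textit{nonlocal game}, a pair of questions $(\mathsf x,\mathsf y)$ is drawn from a finite set. Two players each receive one question and return answers $a,b\in\{1,\dots,k\}$, where $k\ge2$. Let $\mathcal B$ be the set of losing tuples $(\mathsf x,a,\mathsf y,b)$ whose question pair has positive probability. An entangled strategy consists of a finite-dimensional unit vector $\psi$ and, for each question, PSD matrices indexed by the answers and summing to the identity. It produces $(a,b)$ with probability $\psi^*(E_{\mathsf xa}\otimes E_{\mathsf yb})\psi$.

We use the main theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite[Sec.~1.2]{mip}. \textit{From a Turing machine $\mathcal M$ one can compute a game with the following properties. If $\mathcal M$ does not halt, every entangled strategy wins with probability at most $1/2$. If $\mathcal M$ halts, some finite-dimensional synchronous strategy wins with probability $1$.} Here synchronous means that equal questions always receive equal answers.

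By \cite{psstw}, the probabilities of such a strategy are the values of a tracial state on products of projections in a finite-dimensional $C^*$-algebra. Restrict to one matrix block of positive weight, and regard complex matrices as real matrices of twice the size. In the halting case we obtain real orthogonal projections with
\begin{align}\label{eq:perfect}
\sum_aP_{\mathsf xa}=\sum_bP_{\mathsf yb}=I,\qquad \tr(P_{\mathsf xa}P_{\mathsf yb})=0\ \text{ on }\mathcal B .
\end{align}
Their ranks may differ. The next lemma equalizes them, and gives a robust form of the correspondence in \cite{sv}.

\begin{lemma}\label{lem:game}
From a game with $k$ answers one can compute a rational symmetric matrix $Q$ with the following properties. If projections satisfying \eqref{eq:perfect} exist, then $\proj(Q)=0$. If every entangled strategy wins with probability at most $1/2$, then $\psd(Q)\ge(200k)^{-2}$.
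\end{lemma}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
From a Turing machine $\mathcal M$ one can compute rationals $\kappa_1<\kappa_2$ and a system \eqref{eq:plant}, with rational data, $A=0$ and noise of the form \eqref{eq:weak}, such that:
\begin{itemize}
\item[1.] if $\mathcal M$ halts, then $\kappa\le\inf_V\kappa_V\le\kappa_1$;
\item[2.] if $\mathcal M$ does not halt, then $\kappa\ge\kappa_2$.
\end{itemize}
Consequently, no algorithm takes such a system, with any number of leaders, and a rational $\epsilon>0$, and computes
\begin{align*}
\lim_{n\to\infty}\frac{J_n^*-J_n^{\rm ex}}{\log n}
\end{align*}
to within $\epsilon$. Nor does any algorithm produce, for every such system, a sequence of lower bounds converging to this limit.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:game} to the game of $\mathcal M$, and then Theorem~\ref{thm:embed} with $\epsilon=(200k)^{-2}/3$. Take $\kappa_1=\kappa_0+g\epsilon$ and $\kappa_2=\kappa_0+2g\epsilon$. The limit equals $\kappa$ by Theorem~\ref{thm:log}. An approximation to within $g\epsilon/3$ would decide whether $\mathcal M$ halts. Convergent lower bounds would eventually exceed $\kappa_1$ exactly when $\mathcal M$ does not halt, so they would make non-halting recursively enumerable.
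\end{IEEEproof}

The result also applies to the multi-leader version of the capacity in \cite{cg}. Let $\mathsf C(b)$ be the supremum of the rates, in nats per step and per leader, at which all leaders can send independent uniform messages over \eqref{eq:channel} with vanishing error probability. Feedback and a shared seed are allowed, and the time average of $\E[s_t^\top Rs_t]$ must not exceed $b$.

\begin{corollary}\label{cor:cap}
No algorithm computes $\mathsf C(b)$ to a prescribed accuracy from $N$, rational $R,W\succ0$ and rational $b>0$.
\end{corollary}
\begin{IEEEproof}
A code is a scheme, so Fano's inequality gives $\mathsf C(b)\le b/(2\kappa)$. Any $N$ subspaces of dimension $r$ can be placed isometrically in dimension $d=Nr$. With this frame length, the scheme of Lemma~\ref{lem:scheme} has limiting cost $\alpha\kappa_V/N$ per step. Random coding over its runs, as in Theorem~\ref{thm:log}, gives
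\begin{align*}
\mathsf C(b)\ge\frac1{2N}\log\Big(1+\frac{Nb}{\kappa_V}\Big)\ge\frac b{2(\kappa_V+Nb)} .
\end{align*}
For the systems of Theorem~\ref{thm:main} and $b=(\kappa_2-\kappa_1)/(2N)$, these bounds separate the two cases by a computable gap.
\end{IEEEproof}

\begin{remark}
The halting case uses only subspace schemes. The price therefore remains uncomputable when the infimum defining it is restricted to linear schemes.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}

We studied implicit communication from many leaders to one follower. In our model, the cost of having no explicit channel grows logarithmically with the horizon. Its coefficient has a two-term formula for symmetric leaders and is uncomputable in general. Simple schemes thus achieve the right order of growth, but no general procedure determines the best constant, even with perfect state observations and a memoryless plant.

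Three restrictions suggest further work. The number of leaders grows with the Turing machine, and we do not know whether a fixed number suffices. The gap in Theorem~\ref{thm:main} is small, so approximation within a constant factor is not excluded. Finally, the construction uses the cross terms of the control cost, and it does not settle the computability of feedback capacity under separate power constraints.

\appendix

\subsection{Proof of Lemma~\ref{lem:scheme}}
\begin{IEEEproof}
Stack the outputs of one frame by leader. The noise then has covariance $W\otimes I_d$, so frame $k$ adds $\alpha(1+\alpha)^kH[V]$ to the posterior precision of $(\omega_1,\dots,\omega_N)$. The error covariance after $k$ frames is
\begin{align*}
\Sigma_k=\big(I+((1+\alpha)^k-1)H[V]\big)^{-1},
\end{align*}
and $(1+\alpha)^k\Sigma_k\to H[V]^{-1}\succ0$. The cost of frame $k$ is $\alpha(1+\alpha)^k\tr(R[V]\Sigma_k)$, which tends to $r\alpha\kappa_V$. Twice the information about $\omega_i$ is minus the log-determinant of the $i$-th diagonal block of $\Sigma_k$. This equals $kr\log(1+\alpha)+O(1)$. Letting $k\to\infty$ and then $\alpha\to0$ gives $\kappa\le\kappa_V$.
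\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:db}}
\begin{IEEEproof}
We use the formula of Kadota, Zakai and Ziv \cite{kzz}. Suppose an observation is a standard Brownian motion plus a bounded drift, which depends causally on the observation and on an independent message. Then twice the mutual information between message and observation equals the integrated causal mean-square error of the drift.

Apply this to $(H^{1/2}Y,U^a)$, conditionally on $\omega_0$ and conditionally on $\omega_{-i}$. In the second case $s_j(t)$ is known for $j\ne i$. Hence
\begin{align*}
2I(\omega_1,\dots,\omega_N;\cF_\ell^a\mid\omega_0)&=\tr(H^aK^a),\\
2I(\omega_i;\cF_\ell^a\mid\omega_{-i})&=H_{ii}^a\big(K_{ii}^a-\|\rho_i^a\|^2\big).
\end{align*}
By independence,
\begin{align*}
I(\omega_i;\cF_\ell^a\mid\omega_0)\le I(\omega_i;\cF_\ell^a\mid\omega_0,\dots,\omega_{i-1})\le I(\omega_i;\cF_\ell^a\mid\omega_{-i}).
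\end{align*}
The left side is at least $\iota/2$. Sum over $i$ using the chain rule, and note that $\cF_\ell^0\subset\cF_\ell^a$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:pos}}
\begin{IEEEproof}
Let $C_t^i(\sigma,\tau)=\cov(s_i(\sigma),s_i(\tau)\mid\cF_t^\star)$ for $\sigma,\tau\le t$. We identify kernels with operators on $L^2[0,t]$, whose inner product and norm are written $(\cdot,\cdot)$ and $|\cdot|$. For $f_t\in L^2[0,t]$, put $\|f\|^2=\E\int_0^\ell|f_t|^2dt$. At each time all kernels are step functions on a finite grid, so only finite-dimensional It\^o calculus is needed. All integrands are bounded.

\textit{Step 1: Covariance identities.} Define the innovation $\nu$ by
\begin{align*}
d\nu=H\,dY+\sqrt h\,\one\,dU^\star-\E[s(t)\mid\cF_t^\star]\,dt .
\end{align*}
It is a standard $N$-dimensional Brownian motion, because $H^\star=I$. Let $f$ be a bounded function of the inputs already chosen by leader $i$. The filtering equation \cite[Ch.~8]{ls} and conditional independence give
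\begin{align*}
d\,\E[f\mid\cF_t^\star]=\sum_j\cov(f,s_j(t)\mid\cF_t^\star)\,d\nu_j=\cov(f,s_i(t)\mid\cF_t^\star)\,d\nu_i .
\end{align*}
Consequently, for $t\ge\sigma\vee\tau$,
\begin{align}\label{eq:dC}
dC_t^i(\sigma,\tau)=-\gamma_t^i(\sigma)\gamma_t^i(\tau)\,dt+T_t^i(\sigma,\tau)\,d\nu_i ,
\end{align}
where $T_t^i(\sigma,\tau)$ is the third conditional central moment of $s_i(\sigma),s_i(\tau),s_i(t)$. The value at time $\sigma\vee\tau$ is $\gamma^i_{\sigma\vee\tau}(\sigma\wedge\tau)$.

Integrate \eqref{eq:dC} up to time $\ell$, and then over the diagonal $\sigma=\tau$. This gives
\begin{align*}
0\le\E\tr C_\ell^i=K_{ii}^\star-Z_{ii},
\end{align*}
so $Z_{ii}\le K^\star_{ii}\le K_{ii}$. For $i\ne j$, apply the product rule to $C_t^i(\sigma,\tau)C_t^j(\sigma,\tau)$. There is no bracket term, since $\nu_i$ and $\nu_j$ are independent. Integrating over time and over $(\sigma,\tau)$ gives
\begin{align}\label{eq:pair}
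0\le\E\tr(C_\ell^iC_\ell^j)=2Z_{ij}-\E\int_0^\ell\big[(\gamma_t^i,C_t^j\gamma_t^i)+(\gamma_t^j,C_t^i\gamma_t^j)\big]dt .
\end{align}
Thus $Z_{ij}\ge0$ and $\Delta\le\cE$. Moreover,
\begin{align*}
\Delta=\sum_i(K_{ii}-Z_{ii})+\frac12\sum_i\|\gamma^i-\gamma^{i'}\|^2 ,
\end{align*}
so $K_{ii}-Z_{ii}\le\Delta$ and $\|\gamma^i-\gamma^{i'}\|^2\le\Delta$.

\textit{Step 2: Each signal is nearly linear in its own past.} Let $r_t^i$ be the conditional variance, given $\cF_t^\star$, of
\begin{align}\label{eq:resid}
s_i(t)-\int_0^t\gamma_t^{i'}(\tau)s_i(\tau)\,d\tau .
\end{align}
Expanding the variance and applying \eqref{eq:pair} to each pair,
\begin{align}\label{eq:r}
\sum_i\E\int_0^\ell r_t^i\,dt=\tr K^\star-2\sum_iZ_{ii'}+\sum_i\E\int_0^\ell(\gamma_t^{i'},C_t^i\gamma_t^{i'})\,dt\le\Delta .
\end{align}
Fix $i$, suppress this index, and write $\gamma'=\gamma^{i'}$. Define
\begin{align*}
\Pi_t=(I+C_t)^{-1},\qquad \hat\gamma_t=\Pi_t\gamma_t,\qquad \varepsilon_t=2\hat\gamma_t-\gamma_t .
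\end{align*}
Then
\begin{align*}
\varepsilon_t=\Pi_t(\gamma_t-C_t\gamma'_t)+\Pi_tC_t(\gamma'_t-\gamma_t).
\end{align*}
The function $\gamma_t-C_t\gamma'_t$ is the conditional covariance of \eqref{eq:resid} with $s_i(\cdot)$. By Cauchy--Schwarz, for every $f\in L^2[0,t]$,
\begin{align*}
\big(f,\Pi_t(\gamma_t-C_t\gamma'_t)\big)^2\le r_t\,(f,\Pi_tC_t\Pi_tf)\le r_t|f|^2/4 .
\end{align*}
Since $\Pi_tC_t$ is a contraction, \eqref{eq:r} and Step 1 yield
\begin{align}\label{eq:eps}
\|\varepsilon\|\le\tfrac32\sqrt\Delta .
\end{align}

\textit{Step 3: A regularized covariance.} The eigenvalues of $C_t$ have no bound that is uniform over schemes, so we work with $\hat C_t=\Pi_tC_t$. Its kernel satisfies
\begin{align*}
\hat C_t(t,\cdot)=\hat\gamma_t,\qquad \hat C_t(t,t)=C_t(t,t)-(\gamma_t,\hat\gamma_t).
\end{align*}
We claim that, entrywise for $t\ge\sigma\vee\tau$,
\begin{align}\label{eq:dChat}
d\hat C_t=-\big(2\hat\gamma_t\hat\gamma_t^\top+\Pi_tT_t\Pi_tT_t\Pi_t\big)dt+\Pi_tT_t\Pi_t\,d\nu_i .
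\end{align}
To check this, let $t\in[k,k+1)$. Represent $C_t$ by its matrix $\mathsf C$ of values on the grid, and let $\mathsf D=\operatorname{diag}(1,\dots,1,t-k)$ hold the interval lengths. With $\mathsf P=(I+\mathsf C\mathsf D)^{-1}$, the matrix of $\hat C_t$ is $\hat{\mathsf C}=\mathsf P\mathsf C$. It\^o's formula gives
\begin{align*}
d\hat{\mathsf C}=\mathsf P\,d\mathsf C\,\mathsf P^\top-\mathsf P\,d\mathsf C\,\mathsf D\mathsf P\,d\mathsf C\,\mathsf P^\top-\hat{\mathsf C}\,d\mathsf D\,\hat{\mathsf C}.
\end{align*}
By \eqref{eq:dC}, the first term is $-\hat\gamma_t\hat\gamma_t^\top dt+\Pi_tT_t\Pi_t\,d\nu_i$. The second is $-\Pi_tT_t\Pi_tT_t\Pi_t\,dt$, and the third is $-\hat\gamma_t\hat\gamma_t^\top dt$. At an integer time a new coordinate enters with weight zero, which leaves the old entries of $\hat{\mathsf C}$ unchanged. This proves \eqref{eq:dChat}.

Let $\Xi(\sigma,\tau)=\int_{\sigma\vee\tau}^\ell(\Pi_tT_t\Pi_t)(\sigma,\tau)\,d\nu_i$. For a random kernel on $[0,\ell]^2$, write $\|\Xi\|^2=\E\iint\Xi^2$. The It\^o isometry and $\Pi_t^2\preceq\Pi_t$ give
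\begin{align*}
\|\Xi\|^2\le\E\int_0^\ell\tr(\Pi_tT_t\Pi_tT_t\Pi_t)\,dt .
\end{align*}
Now integrate \eqref{eq:dChat} over time and over the diagonal, and use $\tr\hat C_\ell\ge0$. We obtain
\begin{align}
\|\Xi\|^2&\le\E\int_0^\ell\big[C_t(t,t)-(\gamma_t,\hat\gamma_t)-2|\hat\gamma_t|^2\big]dt\notag\\
&=K_{ii}^\star-Z_{ii}-\E\int_0^\ell\big[\tfrac32(\gamma_t,\varepsilon_t)+\tfrac12|\varepsilon_t|^2\big]dt\notag\\
&\le\Delta+\tfrac94\sqrt{\cE\Delta}\ \le\ \tfrac{13}4\sqrt{\cE\Delta}.\label{eq:Xi}
\end{align}

\textit{Step 4: The PSD operators.} Extend operators on $L^2[0,t]$ by zero to $L^2[0,\ell]$, and define
\begin{align*}
S_i=\sqrt2\left(\hat C_\ell+\int_0^\ell\big(2\hat\gamma_t\hat\gamma_t^\top+\Pi_tT_t\Pi_tT_t\Pi_t\big)dt\right).
\end{align*}
This is a random PSD Hilbert--Schmidt operator. The map $f\mapsto f^{\rm s}$, where $f^{\rm s}(\sigma,\tau)=f_{\sigma\vee\tau}(\sigma\wedge\tau)/\sqrt2$, preserves inner products. Integrating \eqref{eq:dChat} from $\sigma\vee\tau$ to $\ell$ shows that
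\begin{align*}
S_i=(\gamma^i)^{\rm s}+\varepsilon^{\rm s}+\sqrt2\,\Xi .
\end{align*}
By \eqref{eq:eps} and \eqref{eq:Xi}, $\|S_i-(\gamma^i)^{\rm s}\|\le5(\cE\Delta)^{1/4}$. Put $X_{ij}=\E\tr(S_iS_j)$. Since $\|\gamma^i\|^2\le\cE$ and $\Delta\le\cE$,
\begin{align*}
|X_{ij}-Z_{ij}|\le10\sqrt\cE\,(\cE\Delta)^{1/4}+25\sqrt{\cE\Delta}\le35\,\cE^{3/4}\Delta^{1/4}.
\end{align*}
Finite-dimensional compressions show that $(\tr(S_iS_j))_{i,j}\in\overline{\CS}$ almost surely. This cone is closed and convex, so it contains the expectation $X$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:couple}}
\begin{IEEEproof}
\textit{Step 1: The size of the correlations.} Let $m_i(t)=\E[\tilde s_i^0(t)\mid\cF_t^\star]$ and $\mu=\sum_i\|m_i\|^2$. We have $K_{ij}=K_{ij}^\star+\langle m_i,m_j\rangle$, and $K^\star$ is diagonal by conditional independence. Lemma~\ref{lem:db} gives $\tr(HK)\le\tr K^\star=\cE-\mu$. Hence
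\begin{align*}
\mu\le h\one^\top K\one\le h(\cE+N\mu),
\end{align*}
and therefore
\begin{align}\label{eq:mu}
\mu\le(1+\zeta)h\cE .
\end{align}
Since $|K_{ij}|\le\mu/2$ for $i\ne j$ and $|\sum_iK_{ii'}|\le\mu$, we get $|K_{ij}|\le h\cE$ and $-\zeta\le\delta\le3$.

\textit{Step 2: The leaders can hardly predict each other.} Let $a=0$ or $a=\sqrt h\,e_k$, where $e_k$ is a coordinate vector. The off-diagonal entries of $H^a$ equal $-h$, and its diagonal entries are at least $1-h$. For $i\ne j$ we have $K_{ij}^a=\langle\rho_i^a,\tilde s_j^a\rangle$. The last inequality in \eqref{eq:db} thus gives
\begin{align*}
(1-h)\sum_i\|\rho_i^a\|^2\le h\sum_{i\ne j}\langle\rho_i^a,\tilde s_j^a\rangle\le h(N-1)\Big(\sum_i\|\rho_i^a\|^2\Big)^{1/2}\sqrt\cE .
\end{align*}
It follows that $\sum_i\|\rho_i^a\|^2\le N^2h^2\cE$.

Now take $a=\sqrt h\,e_j$ and let $f_j(t)=\E[\tilde s_j^0(t)\mid\cF_t^a]$. The observations $U^a$ and $U^\star$ use the same noise $\beta$, and their difference is a causal function of $(Y,\omega_{-j})$. So $(\cF_t^a,\omega_{-j})$ and $(\cF_t^\star,\omega_{-j})$ generate the same $\sigma$-field. By conditional independence,
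\begin{align}\label{eq:mj}
m_j(t)=\E[\tilde s_j^0(t)\mid\cF_t^\star,\omega_{-j}]=f_j(t)+\rho_j^a(t).
\end{align}
Summing the preceding bound over these $N$ choices of $a$, and using $N^3h\le\zeta^2$, we obtain
\begin{align}\label{eq:small}
\sum_j\|m_j-f_j\|^2\le\zeta^2h\cE,\qquad \sum_i\|\rho_i^0\|^2\le\zeta^2h\cE .
\end{align}

\textit{Step 3: A Hermite expansion.} Condition on $\mathcal H_t=\sigma(\cF_t^0,\omega_1,\dots,\omega_N)$, which is independent of $\beta$. By \eqref{eq:lik}, $m_i(t)$ is then a smooth function of the increments of $\beta$ over the intervals $[k,(k+1)\wedge t]$. Its derivative in the increment covering $\tau$ is
\begin{align*}
\sqrt h\,\cov\big(s_i(t),\one^\top s(\tau)\mid\cF_t^\star\big)=\sqrt h\,\gamma_t^i(\tau).
\end{align*}
Let $m_i^{(p)}(t)$ be its Hermite component of total degree $p$ in these increments. Gaussian integration by parts gives
\begin{align}\label{eq:herm}
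\langle m_i,m_j\rangle=\sum_{p\ge0}\langle m_i^{(p)},m_j^{(p)}\rangle,\qquad hZ_{ij}=\sum_{p\ge0}p\,\langle m_i^{(p)},m_j^{(p)}\rangle .
\end{align}

We next bound the terms of degree zero, $m_i^{(0)}(t)=\E[m_i(t)\mid\mathcal H_t]$. The variable $g_j(t)=\E[f_j(t)\mid\mathcal H_t]$ depends only on $\cF_t^0$ and $\omega_j$, because the auxiliary observation in $f_j$ involves only $s_j$. By \eqref{eq:mj} and the tower property, $\E[m_i(t)\mid\cF_t^0,\omega_{-i}]=\rho_i^0(t)$. Hence, for $i\ne j$,
\begin{align*}
\langle m_i^{(0)},m_j^{(0)}\rangle=\langle m_i,g_j\rangle+\langle m_i^{(0)},m_j-f_j\rangle=\langle\rho_i^0,g_j\rangle+\langle m_i^{(0)},m_j-f_j\rangle .
\end{align*}
Using $\|g_j\|\le\|m_j\|+\|m_j-f_j\|$, together with \eqref{eq:mu} and \eqref{eq:small}, we find
\begin{align}\label{eq:zero}
\sum_i\langle m_i^{(0)},m_{i'}^{(0)}\rangle\le(2\sqrt2+1)\zeta h\cE\le4\zeta h\cE .
\end{align}

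\textit{Step 4: Concentration on degree one.} Let $\pi_p=\sum_i\|m_i^{(p)}\|^2/(h\cE)$. Then
\begin{align*}
\sum_{p\ge0}\pi_p\le1+\zeta,\qquad \sum_{p\ge1}p\,\pi_p\le1,\qquad \sum_{p\ge1}\pi_p\ge1-\delta-4\zeta .
\end{align*}
The first bound is \eqref{eq:mu}. The second follows from \eqref{eq:herm} and $\tr Z\le\cE$. The third follows from the definition of $\delta$, \eqref{eq:zero} and Cauchy--Schwarz. Adding the first two and subtracting twice the third gives
\begin{align*}
\sum_{p\ge0}|p-1|\,\pi_p\le2\delta+9\zeta .
\end{align*}
By \eqref{eq:herm}, both $|K_{ij}/h-Z_{ij}|$ for $i\ne j$ and $\sum_i|K_{ii'}/h-Z_{ii'}|$ are at most $(2\delta+9\zeta)\cE$. The latter bound gives $\Delta\le(3\delta+9\zeta)\cE$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:game}}
\begin{IEEEproof}
Treat the two question sets as disjoint, and let $\|\cdot\|_p$ be the Schatten norm. Introduce PSD matrix variables $S_0$, $S_{\mathsf xa}$, $S_{\mathsf yb}$, and $S_{1,j},S_{2,j}$ for $1\le j<k$. Write
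\begin{align*}
\Sigma_{\mathsf x}=\sum_aS_{\mathsf xa},\qquad \Sigma_{\mathsf y}=\sum_bS_{\mathsf yb},\qquad D_1=\sum_jS_{1,j},\qquad D_2=\sum_jS_{2,j}.
\end{align*}
The following expression is linear in the Gram matrix of the variables, and we let $Q$ be its symmetric coefficient matrix:
\begin{align}\label{eq:Q}
&\sum_{\mathsf x}\|\Sigma_{\mathsf x}-S_0-D_1\|_2^2+\sum_{\mathsf y}\|\Sigma_{\mathsf y}-S_0-D_2\|_2^2\notag\\
&\qquad+\tr(S_0D_1)+\tr(S_0D_2)+\tr(D_1D_2)+\sum_{\mathcal B}\tr(S_{\mathsf xa}S_{\mathsf yb}).
\end{align}
Every term is nonnegative.

Suppose \eqref{eq:perfect} holds on $\mathbb R^r$. Work in $\mathbb R^r\oplus\mathbb R^{(k-1)r}\oplus\mathbb R^{(k-1)r}$, and let $S_0,D_1,D_2$ project onto the three summands. Split each of $D_1,D_2$ into $k-1$ projections of rank $r$. For each $\mathsf x$, the numbers $r-\operatorname{rank}P_{\mathsf xa}$ sum to $(k-1)r$. Split the second summand into orthogonal subspaces of these dimensions, and add their projections to the $P_{\mathsf xa}$ to obtain $S_{\mathsf xa}$. Do the same for each $\mathsf y$ in the third summand. All variables are now projections of rank $r$, and \eqref{eq:Q} vanishes. Thus $\proj(Q)=0$.

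Conversely, suppose all variables have unit Frobenius norm and \eqref{eq:Q} equals $\sigma^2$, with $0\le\sigma\le1$. Put $B_l=S_0^{1/2}+D_l^{1/2}$ for $l=1,2$. Since $\|S^{1/2}S'^{1/2}\|_2^2=\tr(SS')$ for PSD matrices,
\begin{align*}
\|\Sigma_{\mathsf x}-B_1^2\|_2\le3\sigma,\qquad \|\Sigma_{\mathsf y}-B_2^2\|_2\le3\sigma,\qquad \|B_1B_2-S_0\|_2\le3\sigma .
\end{align*}
We use the inequality $\|S^{1/2}-S'^{1/2}\|_4\le\|S-S'\|_2^{1/2}$ for PSD matrices \cite{ando}. We also have $\|\Sigma_{\mathsf y}^{1/2}\|_4\le\sqrt k$ and $\|B_1\|_4\le2\sqrt k$. By H\"older's inequality, the matrix $\Psi_{\mathsf{xy}}=\Sigma_{\mathsf x}^{1/2}\Sigma_{\mathsf y}^{1/2}$ satisfies
\begin{align*}
\|\Psi_{\mathsf{xy}}-S_0\|_2\le3\sqrt{3k\sigma}+3\sigma\le9\sqrt{k\sigma}.
\end{align*}

Define $E_{\mathsf xa}=\Sigma_{\mathsf x}^{-1/2}S_{\mathsf xa}\Sigma_{\mathsf x}^{-1/2}$ using pseudoinverses, and add the projection onto $\ker\Sigma_{\mathsf x}$ to $E_{\mathsf x1}$. Define $E_{\mathsf yb}$ in the same way. These matrices are PSD and sum to the identity for each question. The quadratic form
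\begin{align*}
\mathcal L_{\mathsf{xy}}(\Psi)=\sum_{a,b:\,(\mathsf x,a,\mathsf y,b)\in\mathcal B}\tr(\Psi^\top E_{\mathsf xa}\Psi E_{\mathsf yb})
\end{align*}
therefore lies between $0$ and $\|\Psi\|_2^2$. At $\Psi=\Psi_{\mathsf{xy}}$ its terms equal $\tr(S_{\mathsf xa}S_{\mathsf yb})$, so its value there is at most $\sigma^2$. The triangle inequality gives
\begin{align*}
\mathcal L_{\mathsf{xy}}(S_0)\le\big(\sigma+9\sqrt{k\sigma}\big)^2\le100k\sigma .
\end{align*}
The left side is the losing probability, on questions $(\mathsf x,\mathsf y)$, of the strategy with these measurements and the unit vector $\operatorname{vec}(S_0)$. If every strategy loses with probability at least $1/2$, then $\sigma\ge1/(200k)$.
\end{IEEEproof}

\end{document}
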